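# The Coin Must Be Flipped: Dropout Noise and the Gradient Complexity of Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, the "$\eta$-trick" pairs adaptive dropout with a noiseless method that minimizes the same objective. This raises the question of whether the noise is of any use. We prove that it is. For the lasso with normalized features, every deterministic first-order method needs $\varepsilon^{-1+o(1)}$ gradient evaluations to return an $\varepsilon$-accurate solution in which even one percent of the weights are zero. This holds even if the method trains densely and is handed an exact dense minimizer. In contrast, an adaptive dropout method whose masks keep $k$ weights on average needs $\widetilde O(\varepsilon^{-1/3}+1/(k\varepsilon))$ evaluations, which is optimal for every $k$ up to logarithms. Dropout thus matches the gradient complexity of the best dense method while evaluating only $O(1/\varepsilon)$ nonzero weights over its entire run. The deterministic lower bound rests on a new online version of Lewis's theorem on subspaces of $\ell_1$.

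## 1 Introduction

A sparse model is commonly sought by minimizing a regularized empirical risk, of which the basic example is

$$
F(w)=\mathcal L(w)+\lambda\|w\|_1,\qquad \mathcal L(w)=\tfrac12\|Xw-y\|_2^2. \tag{1}
$$

Some popular sparsification methods, such as variational dropout [17] and hard concrete gates [15], multiply the weights by random masks whose distribution changes during training. Others, such as magnitude pruning [24], use no random masks.

LeJeune, Javadi, and Baraniuk [11] placed both kinds in one framework. They showed that adaptive dropout in linear regression is, in expectation, an iteratively reweighted method for a subquadratic penalty. In their experiments, removing the noise did no harm. They asked whether the noise has any benefit of its own, and in particular whether it is needed to train efficiently with sparse masks.

An identity between objectives cannot settle this, so we compare the best possible algorithms with and without randomness. Table 1 gives the result.

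**Table 1:** Gradient evaluations needed for accuracy $\varepsilon$ in (1), for any $\lambda\ge0$. Here $k\ge1$, the number of weights satisfies $d\ge Ck/\varepsilon$ and $\log d=\varepsilon^{-o(1)}$, and tildes hide powers of $\log d$.

| Requirement | Deterministic | Randomized |
|---|---|---|
| None | $\widetilde\Theta(\varepsilon^{-1/3})$ | $\widetilde\Theta(\varepsilon^{-1/3})$ |
| At least 1% of the output is zero | $\varepsilon^{-1+o(1)}$ | $\widetilde\Theta(\varepsilon^{-1/3})$ |
| Each evaluation uses at most $k$ weights on average | $\Theta(\varepsilon^{-1})$ | $\widetilde\Theta\big(\varepsilon^{-1/3}+\frac1{k\varepsilon}\big)$ |

Our contribution is the last two rows. The second row shows that a deterministic method pays a cubic price for any constant fraction of sparsity. No choice of penalty, pruning schedule, or momentum avoids it. The third row shows that a deterministic mask with $k$ weights is worth no more than a mask with one weight. A random mask is worth $k$ times as much, until the dense rate is reached.

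The exponent $1/3$ in the first row is not ours. For consistent systems it follows from the matrix game algorithm of Karmarkar, O'Carroll, and Sidford [7]. Ouyang [18] proved an $O(1/T^3)$ rate for quadratics on the $\ell_1$ ball, and Loginov et al. [14] developed accelerated level methods for related geometries. Related lower bounds appear in [2, 9, 23].

It is also classical that $O(1/\varepsilon)$ weights suffice for accuracy $\varepsilon$. They can be found by sampling, as in Maurey's lemma [19, 20], or by $O(1/\varepsilon)$ deterministic steps [6, 16, 20]. The lower bounds we know for such steps restrict the way an algorithm acquires nonzero weights [5, 6]. Ours restricts only the output, so it shows that Maurey's lemma cannot be derandomized with substantially fewer gradients than the greedy method uses. Randomness is known to help in nonsmooth nonconvex optimization [8]. Here it helps for a convex quadratic.

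For the theory of sparsification, these results separate the objective that a method minimizes from the cost of finding a sparse solution to it. For the design of methods, they identify what noise can contribute and how large a mask is worth using.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $\Delta_m$ for the probability simplex in $\mathbb R^m$. Products $\odot$, quotients, square roots, and inequalities of vectors are element-wise. The letters $c,C$ denote positive absolute constants, and logarithms are natural unless marked otherwise.

### 2.1 Sparsification as an Oracle Problem

We absorb the usual factor $1/\sqrt n$ into $X$ and $y$. An *instance* is a pair $(X,y)$ such that the columns $x_1,\dots,x_d$ of $X$ have norm at most $1$ and $F$ has a minimizer $w^*$ with $\|w^*\|_1\le1$. This includes standardized features. A bound $\|w^*\|_1\le R$ is handled by rescaling, which replaces $\varepsilon$ with $\varepsilon/R^2$. We write $F^*=F(w^*)$.

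A *method* knows $d$, $\lambda$, and $\varepsilon$. It learns about the instance through *calls*, each of which returns $\mathcal L(w)$ and $\nabla\mathcal L(w)$ at a chosen point $w$. Computation between calls is unrestricted. The method has *accuracy* $\varepsilon$ if, on every instance, its output satisfies $F(\widehat w)-F^*\le\varepsilon$ with probability at least $2/3$. Its cost is its worst-case expected number of calls.

A method is *$k$-sparse* if each queried point has at most $k$ nonzero entries in expectation, conditionally on the past.

### 2.2 Dropout and the $\eta$-Trick

For $\eta\in(0,\infty)^d$, let $\|w\|_\eta^2=\sum_jw_j^2/\eta_j$. The $\eta$-trick [1] represents a penalty through these reweighted norms. We use it in the form

$$
\|w\|_1^2\le\|\eta\|_1\,\|w\|_\eta^2. \tag{2}
$$

The adaptive dropout rule dual to the $\ell_1$ penalty takes $\eta_j=|w_j|$ [11]. At regularization level $1/k$, it has keep probabilities

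$$
\alpha_j=\frac{|w_j|}{|w_j|+1/k}.
$$

The mask entries are independent, with $s_j=1/\alpha_j$ with probability $\alpha_j$ and $s_j=0$ otherwise. Then $s_jw_j$ has mean $w_j$ and variance $|w_j|/k$. For $\|w\|_1\le1$, the masked vector $v=s\odot w$ therefore satisfies

$$
\mathbb Ev=w,\qquad \mathbb E\|v\|_1=\|w\|_1,\qquad \mathbb E\|v\|_0\le k,\qquad \mathbb E\|X(v-w)\|^2\le\frac1k. \tag{3}
$$

### 2.3 From Least Squares to the Lasso

All of our lower bounds use the following construction, which makes them valid for every $\lambda\ge0$.

Let $A$ have $m\le d$ columns of norm at most $1$, and suppose that $\|Aw-b\|^2$ has a global minimizer in $\Delta_m$. Set

$$
X=\frac1{\sqrt2}\begin{bmatrix}\mathbf 1^\top\\A\end{bmatrix},\qquad y=\frac1{\sqrt2}\begin{bmatrix}1+2\lambda\\b\end{bmatrix}.
$$

Expanding the square gives

$$
F(w)=\tfrac14(\mathbf 1^\top w-1)^2+\tfrac14\|Aw-b\|^2+\lambda(\|w\|_1-\mathbf 1^\top w)+\lambda+\lambda^2.
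$$

Every least squares minimizer in $\Delta_m$ thus minimizes $F$. Hence $(X,y)$ is an instance, and

$$
4\big(F(w)-F^*\big)\ge(\mathbf 1^\top w-1)^2+\|Aw-b\|^2-\min_{w'}\|Aw'-b\|^2. \tag{4}
$$

A call at $w$ can be answered from $\|Aw-b\|^2$ and $A^\top(Aw-b)$. If $m<d$, we pad $X$ with zero columns, and (4) applies to the first $m$ coordinates of $w$.

## 3 Sparsification Without Noise

Suppose that the uniform vector $u=\mathbf 1/d$ is a minimizer. An output with many zeros is far from $u$ in $\ell_1$. To make its loss large, we need a matrix with bounded columns that keeps such vectors away from zero.

If the span $V$ of the relevant vectors were known in advance, Lewis's theorem [13] would provide this matrix. For $\dim V\le T$, it yields $A$ with columns of norm at most $1$ and $\|Av\|^2\ge\|v\|_1^2/T$ on $V$. However, a method chooses each query after seeing the previous gradients. We must therefore build $A$ while $V$ grows, without changing any earlier answer.

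A *causal strategy* receives vectors $q_1,\dots,q_T\in\mathbb R^d$ one at a time. After receiving $q_t$, it appends finitely many rows to $A$, all orthogonal to $q_1,\dots,q_{t-1}$. Our main tool says that causality costs only the factor

$$
\Lambda(T,d)=(\log d)^C\exp\!\big(C\sqrt{\log T\,\log\log d}\big).
$$

**Theorem 1.** *For all $T\ge2$ and $d\ge16$, there is a causal strategy such that, for every input sequence, the final matrix $A$ has columns of norm at most $1$ and*

$$
\|Av\|^2\ge\frac{\|v\|_1^2}{T\Lambda(T,d)}\qquad\text{for all }v\in\operatorname{span}(q_1,\dots,q_T).
$$

The proof is in Appendix A. From it we obtain our main lower bound.

**Theorem 2.** *Let $\lambda\ge0$, $T\ge1$, and $d\ge16$. For every deterministic method that makes at most $T$ calls, there is an instance on which its output satisfies*

$$
F(\widehat w)-F^*\ge\frac{(1-\|\widehat w\|_0/d)^2}{4(T+1)\Lambda(T+1,d)}.
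$$

*On this instance $u=\mathbf 1/d$ is an exact minimizer, and there is also an exact minimizer with at most $T+2$ nonzero entries.*

*Proof.* We use Section 2.3 with $m=d$ and $b=Au$. We may assume that the method makes exactly $T$ calls. When it queries $w^t$, feed $q_t=w^t-u$ to the strategy of Theorem 1 with horizon $T+1$. Answer the call using $\|Aq_t\|^2$ and $A^\top Aq_t$ for the rows built so far. Later rows are orthogonal to $q_t$, so they do not change this answer. Finally, feed $q_{T+1}=\widehat w-u$.

Because the method is deterministic, it makes the same calls and returns the same output on the completed instance. Each zero of $\widehat w$ contributes $1/d$ to $\|q_{T+1}\|_1$. The bound now follows from Theorem 1 and (4).

For the last claim, project the columns of $A$ orthogonally onto $\operatorname{span}(Aq_1,\dots,Aq_{T+1})$, keeping $b=Au$. This preserves all answers and $\|Aq_{T+1}\|$, and it increases no column norm. By Carathéodory's theorem, $Au$ is then a convex combination of at most $T+2$ columns. ∎

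If $\log d=\varepsilon^{-o(1)}$, then $\Lambda(T+1,d)=\varepsilon^{-o(1)}$ for all $T\le1/\varepsilon$. Removing any fixed fraction of the weights therefore takes $\varepsilon^{-1+o(1)}$ calls. This covers magnitude pruning and the noiseless methods compared in [11], when they use full gradients and a fixed initialization, followed by any deterministic thresholding rule.

Correlated features are essential to the result. If the spectral norm of $X$ is bounded by a constant, conditional gradient sliding [10] finds sparse solutions deterministically with $O(\varepsilon^{-1/2})$ calls. Normalizing the columns gives no such bound.

When the queries themselves are sparse, a simpler argument removes $\Lambda$ and allows dense outputs.

**Proposition 3.** *Let $\lambda\ge0$ and $kT\le d-2$. Every deterministic $k$-sparse method that makes at most $T$ calls has $F(\widehat w)-F^*\ge1/(16(T+2))$ on some instance with a $1$-sparse minimizer.*

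*Proof.* Use Section 2.3 with $m=d$ and $b=0$. If coordinate $j$ is nonzero for the first time in call $t$, set $Ae_j=e_t$. At least two coordinates are never used. After seeing the output, choose one of them, $J$, and set $Ae_J=0$. Set $Ae_j=e_{T+1}$ for the other unused coordinates.

At each call, $A^\top Aw$ vanishes on the coordinates not yet used, so the answers do not depend on later choices. The vector $e_J$ is a minimizer. By (4) and Cauchy–Schwarz,

$$
4\big(F(\widehat w)-F^*\big)\ge(1-\mathbf 1^\top\widehat w)^2+\sum_{t=1}^{T+1}(A\widehat w)_t^2\ge\frac{(1-\widehat w_J)^2}{T+2}.
$$

If some unused coordinate has $\widehat w_j\le1/2$, choose it as $J$. Otherwise $(A\widehat w)_{T+1}>1/2$ for any choice of $J$, and the middle expression exceeds $1/4$. ∎

The Frank–Wolfe method [6] with atoms $0,\pm e_j$ matches Proposition 3, and it matches Theorem 2 up to $\Lambda$. It takes $O(1/\varepsilon)$ steps and adds at most one nonzero weight per step. Since $\nabla\mathcal L$ is affine, it only needs calls at the atoms.

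## 4 Adaptive Dropout as an Optimal Sparse Method

We now keep the masks of Section 2.2 and change how their gradients are used. Write $r(w)=Xw-y$. A call at $v$ reveals

$$
\langle r(v),r(w)\rangle=2\mathcal L(v)+\nabla\mathcal L(v)^\top(w-v)\qquad\text{for every }w.
$$

Let $P_t$ be the orthogonal projection onto the span of the residuals at the points queried before call $t$. By this identity, the convex function

$$
F_t(w)=\tfrac12\|P_tr(w)\|^2+\lambda\|w\|_1
$$

can be computed without further calls. It increases with $t$ and never exceeds $F$. It equals $F$ on the convex hull of the queried points.

Our algorithm is a level method [12, 14] for this model. It selects points by maximum entropy, as in totally corrective boosting [22]. We write $z=(z^+,z^-)\in\Delta_{2d}$, so that $z^+-z^-$ ranges over the unit $\ell_1$ ball.

> **Algorithm 1: Adaptive Dropout with Level Updates**
>
> Query $v^0=0$. Set $\bar w=0$, $\delta=1/4$, and $t=1$. Repeat:
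>
> 1. Let $\mathcal C=\{z\in\Delta_{2d}:F_t(z^+-z^-)\le F(\bar w)-\delta\}$.
> 2. If $\mathcal C$ is empty, return $\bar w$ when $\delta\le\varepsilon$, and otherwise halve $\delta$ and go to step 1.
> 3. Let $z^t$ maximize entropy on $\mathcal C$, and set $w^t=(z^t)^+-(z^t)^-$.
> 4. Draw a mask with $\alpha_j=|w_j^t|/(|w_j^t|+1/k)$, and query $v^t=s\odot w^t$.
> 5. Replace $\bar w$ by a minimizer of $F$ on the segment $[\bar w,v^t]$, and increase $t$ by one.

Step 5 needs no calls, because $F=F_{t+1}$ on the segment.

**Theorem 4.** *Let $\lambda\ge0$, $k>0$, $d\ge2$, and $0<\varepsilon\le1/4$. Algorithm 1 is $k$-sparse, and its output always satisfies $F(\bar w)-F^*\le\varepsilon$. Its expected number of calls is*

$$
O\!\left(\frac{\log^{4/3}d}{\varepsilon^{1/3}}+\frac1{k\varepsilon}\right).
$$

The proof charges the unseen part of each residual to the movement of the iterates, in the spirit of the amortization in [7]. The noise adds only the term $1/(k\varepsilon)$.

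*Proof.* Sparsity follows from (3). If $\mathcal C$ is empty, then $F^*\ge F_t(w^*)>F(\bar w)-\delta$, which proves the accuracy claim.

Call the iterations with a given $\delta$ a *stage*. Each stage begins with $F(\bar w)-F^*\le2\delta$. For later stages this follows from the preceding inequality. For the first, optimality of $w^*$ along its ray gives $F(0)-F^*=\frac12\|Xw^*\|^2\le\frac12$.

Fix a stage, and let $N$ be its number of calls. All sums below run over these calls. Whether call $t$ belongs to the stage is decided before its mask is drawn, so conditional expectations may be summed. We may truncate $N$ at a fixed integer and remove the truncation by monotone convergence. Define

$$
\xi_t=X(v^t-w^t),\qquad a_t=\|(I-P_t)r(w^t)\|,\qquad \sigma_t^2=a_t^2+1/k.
$$

The quantities $a_t$ and $\sigma_t$ are determined before mask $t$ is drawn.

**Progress.** Fix $\gamma\in[0,1]$ before drawing the mask. Since $r(\bar w)$ lies in the range of $P_t$, convexity and (3) give, conditionally on the past,

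$$
\begin{aligned}
\mathbb E\,F\big((1-\gamma)\bar w+\gamma v^t\big)
&\le(1-\gamma)F(\bar w)+\gamma F_t(w^t)+\tfrac12\gamma^2\sigma_t^2\\
&\le F(\bar w)-\gamma\delta+\tfrac12\gamma^2\sigma_t^2.
\end{aligned}
$$

Take $\gamma=\min\{1,\delta/\sigma_t^2\}$. Step 5 then decreases $F(\bar w)$ by at least $p_t/2$ in conditional expectation, where $p_t=\min\{\delta,\delta^2/\sigma_t^2\}$. The total decrease in the stage is at most $2\delta$, so

$$
\mathbb E\sum_tp_t\le4\delta. \tag{5}
$$

**Unseen residuals.** At the first call of the stage, $a_t\le\|Xw^t\|\le1$, because $y$ lies in the range of $P_t$.

For each later call, let $u_t$ be the unit vector along $(I-P_t)r(v^t)$, or zero if that vector vanishes. The nonzero $u_t$ are orthonormal, and $u_t\perp r(v^{t-1})$. Therefore

$$
a_t\le\langle u_t,r(v^t)-r(v^{t-1})\rangle+\|\xi_t\|
\le\langle u_t,X(w^t-w^{t-1})\rangle+2\|\xi_t\|+\|\xi_{t-1}\|.
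$$

Summing over these later calls, Cauchy–Schwarz and Bessel's inequality give

$$
\sum_t\langle u_t,X(w^t-w^{t-1})\rangle
=\sum_j\sum_t\langle u_t,x_j\rangle(w_j^t-w_j^{t-1})
\le\sum_j\Big(\sum_t(w_j^t-w_j^{t-1})^2\Big)^{1/2}.
$$

By the triangle inequality, the last expression is at most the corresponding expression for $z^t$. The sets $\mathcal C$ are nested within a stage, since $F_t$ increases and $F(\bar w)$ decreases. Lemma 9 in Appendix B therefore bounds it by $O(\log^2d)$ for every realization of the masks. Using (3) and $\sigma_t\le a_t+k^{-1/2}$, we obtain

$$
\mathbb E\sum_t\sigma_t\le S+\frac{4\,\mathbb EN}{\sqrt k},\qquad 1\le S=O(\log^2d). \tag{6}
$$

**Counting calls.** Let $\theta=(S\delta)^{1/3}+8/\sqrt k$, so that $\theta^2\ge\delta$. Every call has either $\sigma_t\ge\theta$ or $p_t\ge\delta^2/\theta^2$. Thus

$$
1\le\frac{\sigma_t}\theta+\frac{\theta^2p_t}{\delta^2}.
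$$

Summing and applying (5) and (6) gives $\mathbb EN\le S/\theta+\frac12\mathbb EN+4\theta^2/\delta$. Hence

$$
\mathbb EN=O\Big((S^2/\delta)^{1/3}+\frac1{k\delta}\Big).
$$

The values of $\delta$ decrease geometrically and exceed $\varepsilon/2$, so summing over the stages proves the theorem. ∎

Omitting the masks corresponds to $k=\infty$ and gives the deterministic upper bound in the first row of Table 1. Small masks already achieve the same rate.

**Corollary 5.** *With $k=\varepsilon^{-2/3}\log^{-4/3}d$, Algorithm 1 makes $O(\varepsilon^{-1/3}\log^{4/3}d)$ calls in expectation, and*

$$
\mathbb E\|\bar w\|_0\le\mathbb E\sum_t\|v^t\|_0=O(1/\varepsilon).
$$

*Proof.* The output is a convex combination of the queried points, each of which has conditional expected support at most $k$. ∎

Both terms in Theorem 4 are necessary, even if dense outputs are allowed.

**Theorem 6.** *Let $\lambda\ge0$, $\varepsilon\le c$, and $d\ge1/\varepsilon$. For every randomized method with accuracy $\varepsilon$:*

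1. *on some instance, the expected total number of nonzero entries in its queries is $\Omega(1/\varepsilon)$;*
2. *on some instance, its expected number of calls is $\Omega(\varepsilon^{-1/3})$.*

*In particular, every $k$-sparse method has cost $\Omega(\varepsilon^{-1/3}+1/(k\varepsilon))$.*

The proof is in Appendix C. This completes Table 1.

## 5 Discussion

Dropout noise has a benefit that its effective penalty does not capture. By (3), an independent mask perturbs the loss in expectation only through the diagonal of $X^\top X$. The effect of a deterministic mask also depends on the correlations between features, and Theorem 2 shows that finding a safe mask from gradients is expensive.

The lower bounds show that some randomness is required, and the upper bound shows that dropout supplies enough. They do not rule out other sources, such as random initialization. They are also worst-case statements, so they are consistent with the experiments of [11], in which noiseless methods did well.

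Our cost is the number of full gradients. Algorithm 1 evaluates only sparse models, but it stores past gradients and solves a convex program at each step. We make no claim about its running time or memory. It would be useful to attain the same rate with an update as cheap as gradient descent.

The lower bounds apply to any class of losses that contains our instances, while the upper bound uses the quadratic loss. Its extension to nonlinear networks remains open. We also do not know whether the factor $\Lambda$ in Theorem 2 can be removed, or whether that theorem persists when the method is told the exact column norms.

## A Appendix: An Online Lewis Theorem

Write $D_\eta=\operatorname{diag}(\eta)$ and $\ell=\log d$. Let $\Pi_V^\eta$ be the projection onto $V$ that is orthogonal for the norm $\|\cdot\|_\eta$. Increasing $\eta$ decreases this norm.

### A.1 General Strategy

For fixed $\eta$, Gram–Schmidt in the norm $\|\cdot\|_\eta$ is a causal strategy with $\|Av\|=\|v\|_\eta$ on the span of the inputs. Its columns may be long, however. Raising $\eta_j$ limits the further growth of column $j$, but it changes the geometry in which the earlier vectors were orthogonalized.

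We divide time into $K$ phases and recurse within each. At the end of a phase we add rows that correct for the change of geometry. The point is to make the cost of these corrections additive, so that each level of recursion multiplies the loss by only a power of $\ell$.

We call $(T,m,B)$ *achievable* if, for every $\eta^0\ge\mathbf 1/d$, there is a causal strategy for $T$ inputs with the following property. For every input sequence, with span $V$ and final matrix $A$, it produces weights $\eta\ge\eta^0$ such that, for all $j$ and all $q\in\mathbb R^d$:

- **(a)** $\|\eta-\eta^0\|_1\le mT$ and $\|\Pi_V^\eta e_j\|_\eta^2\le2$;
- **(b)** $\|\Pi_V^\eta q\|_\eta\le\|Aq\|$;
- **(c)** $\|Ae_j\|^2\le B$, $\ \|Aq\|^2\le B\|q\|_{\eta^0}^2$, and $\sum_j\eta_j^0\|Ae_j\|^2\le BT$.

The last two conditions bound the operator norm and the Hilbert–Schmidt norm of $A$ when its domain carries $\|\cdot\|_{\eta^0}$.

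### A.2 Reweighting

We combine the log-determinant behind Lewis weights with a matrix exponential potential [21]. Online Lewis weights [3] concern a different problem, in which coordinates arrive and the dimension is fixed.

Fix $\tau>0$. For $\Gamma\succeq0$, define

$$
Y=D_\eta^{-1/2}\Gamma D_\eta^{-1/2},\qquad \Psi(\eta,\Gamma)=\|\eta\|_1+\tau\log\operatorname{tr}e^Y.
$$

Note that $\operatorname{tr}e^Y\ge d$ and

$$
\frac{\partial}{\partial\eta_j}\operatorname{tr}e^Y=-\frac{(Ye^Y)_{jj}}{\eta_j}\le0. \tag{7}
$$

**Lemma 7.** *Let $U$ be a subspace of dimension $n$ that contains the range of $\Gamma\succeq0$, and let $\widehat\eta\ge\mathbf 1/d$. There is $\eta\ge\widehat\eta$ such that $\Psi(\eta,\Gamma)\le\Psi(\widehat\eta,\Gamma)+2n\ell$ and*

$$
\|\Pi_U^\eta e_j\|_\eta^2+\frac{\tau(Ye^Y)_{jj}}{\eta_j\operatorname{tr}e^Y}\le2\qquad\text{for all }j. \tag{8}
$$

*Proof.* If $n=0$, take $\eta=\widehat\eta$. Otherwise let the columns of $Q$ be a basis of $U$, and minimize

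$$
\Psi(\eta,\Gamma)+\|\eta\|_1+\log\det(Q^\top D_\eta^{-1}Q)
$$

over $\eta\ge\widehat\eta$.

If $x=\|\eta-\widehat\eta\|_1$, then $\eta\le(1+dx)\widehat\eta$. The log-determinant therefore decreases by at most $n\log(1+dx)$, and a minimizer exists. Comparing it with $\widehat\eta$ shows that $\Psi$ increases by at most

$$
n\log(1+dx)-x\le n\log(nd)\le2n\ell.
$$

The derivative of the log-determinant in $\eta_j$ is $-\|\Pi_U^\eta e_j\|_\eta^2$. At the minimizer, every partial derivative of the objective is nonnegative. Together with (7), this gives (8). ∎

In particular, $(1,2\ell,2)$ is achievable. Apply the lemma with $U=\operatorname{span}(q_1)$, $\Gamma=0$, and $\widehat\eta=\eta^0$, and take $A=D_\eta^{-1/2}\Pi_U^\eta$, which has rank at most one.

### A.3 The Recursion

**Lemma 8.** *Suppose that $(T_0,m,B)$ is achievable with $m,B\ge1$. Let $K\ge2$ be an integer, and set*

$$
T=KT_0,\qquad m'=18m+12K^2\ell,\qquad B'=480\ell^2B+36K^3.
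$$

*If $m'T\le d$, then $(T,m',B')$ is achievable.*

*Proof.* Set $\tau=(6m+4K^2\ell)T$, and split the inputs into $K$ phases of length $T_0$.

Before phase $i$, we maintain a subspace $U_i$ containing all earlier inputs, a matrix $\Gamma_i\succeq0$ with range in $U_i$, and weights $\eta^i$. These three objects satisfy (8). Initially $U_1=\{0\}$, $\Gamma_1=0$, and $\eta^1=\eta^0$. Write $\Pi_i=\Pi_{U_i}^{\eta^i}$.

**During a phase.** Run the given strategy with initial weights $\eta^i$ on the vectors $(I-\Pi_i)q_t$. Denote their span by $V_i$, the resulting matrix by $\widetilde A_i$, and the final weights by $\eta^i+\pi^i$. Put

$$
\Pi_i'=\Pi_{V_i}^{\eta^i+\pi^i},\qquad A_i=\widetilde A_i(I-\Pi_i).
$$

Append the rows of $\sqrt{20\ell}\,A_i$ as they are produced. They annihilate $U_i$ and the earlier inputs of this phase, so this is causal.

Let $c_j^i=\|A_ie_j\|^2$. By (c) and (8),

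$$
c_j^i\le2B+2B\|\Pi_ie_j\|_{\eta^i}^2\le6B.
$$

Since $I-\Pi_i$ is an orthogonal projection for $\|\cdot\|_{\eta^i}$, we also have

$$
\|A_iq\|^2\le B\|q\|_{\eta^i}^2,\qquad \sum_j\eta_j^ic_j^i\le BT_0. \tag{9}
$$

**At the end of a phase.** In the norm $\|\cdot\|_{\eta^i}$, let $Z_i$ be the span of the right singular vectors of $A_i$ whose squared singular values exceed $B/K$. By (9), $\dim Z_i\le T$. Moreover, $Z_i$ is orthogonal to $U_i$ in this norm, because $U_i\subseteq\ker A_i$.

Let the columns of $E_i$ be an orthonormal basis of $V_i$ for $\|\cdot\|_{\eta^i+\pi^i}$. Split $E_i=G_i+H_i$, where

$$
G_i=\operatorname{diag}\Big(\frac{\eta^i}{\eta^i+\pi^i}\Big)E_i,\qquad
H_i=\operatorname{diag}\Big(\frac{\pi^i}{\eta^i+\pi^i}\Big)E_i.
$$

From $E_iE_i^\top\preceq D_{\eta^i+\pi^i}$ and $\Pi_iE_i=0$, we obtain

$$
G_iG_i^\top\preceq D_{\eta^i},\qquad H_iH_i^\top\preceq D_{\pi^i},\qquad \Pi_iG_i=-\Pi_iH_i. \tag{10}
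$$

Now set

$$
\begin{gathered}
U_{i+1}=U_i+V_i+\operatorname{range}(G_i)+Z_i,\qquad \Gamma_{i+1}=\Gamma_i+G_iG_i^\top,\\
\widehat\eta=\eta^i+\pi^i+\frac{\eta^i\odot c^i}{6B}.
\end{gathered}
$$

Apply Lemma 7 to these objects to obtain $\eta^{i+1}$. Each phase adds at most $2T_0+T\le2T$ dimensions, so $\dim U_{i+1}\le2KT$.

Finally, append the rows of $\sqrt{2K}\,D_{\eta^{i+1}}^{-1/2}R_i$, where

$$
R_i=\Pi_{i+1}-\Pi_i-\Pi_i'(I-\Pi_i).
$$

This matrix vanishes on $U_i+V_i$, which contains every input so far. Causality is therefore preserved. The final weights are $\eta=\eta^{K+1}$.

**The potential.** Fix a phase. Write $D=D_{\eta^i}$, and let

$$
Y=D^{-1/2}\Gamma_iD^{-1/2},\qquad M=D^{-1/2}G_iG_i^\top D^{-1/2}.
$$

By (10), $0\preceq M\preceq I$, and $\operatorname{tr}M\le T_0$ because $M$ has rank at most $T_0$. We use the Golden–Thompson inequality $\operatorname{tr}e^{Y+M}\le\operatorname{tr}(e^Ye^M)$, together with $e^M\preceq I+2M$ and $e^Y\preceq I+Ye^Y$. These give

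$$
\operatorname{tr}e^{Y+M}\le\operatorname{tr}e^Y+2T_0+2\operatorname{tr}(Ye^YM).
$$

The matrix $P=D^{-1/2}\Pi_iD^{1/2}$ is a Euclidean orthogonal projection whose range contains that of $Y$. The last two parts of (10) show that

$$
PMP=PD^{-1/2}H_iH_i^\top D^{-1/2}P\preceq P\operatorname{diag}(\pi^i/\eta^i)P.
$$

Consequently, by (8),

$$
\operatorname{tr}(Ye^YM)=\operatorname{tr}(Ye^YPMP)\le\sum_j\frac{\pi_j^i}{\eta_j^i}(Ye^Y)_{jj}\le\frac{2\|\pi^i\|_1}{\tau}\operatorname{tr}e^Y.
$$

We have $\operatorname{tr}e^Y\ge d\ge T$ and $\|\pi^i\|_1\le mT_0$. Replacing $\Gamma_i$ by $\Gamma_{i+1}$ thus increases $\Psi$ by at most $2\tau/K+4mT_0$. Raising $\eta^i$ to $\widehat\eta$ adds at most $2mT_0$, by (7) and (9). Lemma 7 adds at most $4KT\ell$.

The total increase over all phases is at most $2\tau+6mT+4K^2T\ell=3\tau$. For the final matrix $Y$, this means

$$
\|\eta-\eta^0\|_1+\tau\log\frac{\operatorname{tr}e^Y}{d}\le3\tau.
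$$

Both terms on the left are nonnegative, so

$$
\|\eta-\eta^0\|_1\le m'T,\qquad \Gamma_{K+1}\preceq(\ell+3)D_\eta. \tag{11}
$$

Since $V\subseteq U_{K+1}$, (8) gives the remaining part of (a).

**Property (b).** By (10), (11), and $\sum_i\pi^i\le\eta$,

$$
\sum_iE_iE_i^\top\preceq2\Gamma_{K+1}+2\sum_iD_{\pi^i}\preceq10\ell D_\eta.
$$

Equivalently, $\|\sum_iE_ib_i\|_\eta^2\le10\ell\sum_i\|b_i\|^2$ for all vectors $b_i$.

Given $q$, write $\Pi_i'(I-\Pi_i)q=E_ib_i$. Property (b) of the inner strategy gives $\|b_i\|\le\|A_iq\|$. The definition of $R_i$ telescopes to

$$
\Pi_{K+1}q=\sum_iE_ib_i+\sum_iR_iq.
$$

Hence

$$
\|\Pi_V^\eta q\|_\eta^2\le\|\Pi_{K+1}q\|_\eta^2\le20\ell\sum_i\|A_iq\|^2+2K\sum_i\|R_iq\|_{\eta^{i+1}}^2=\|Aq\|^2.
$$

**Property (c) for the blocks $A_i$.** Since $c_j^i\le6B$, the weight update gives $\eta_j^{i+1}\ge2^{c_j^i/(6B)}\eta_j^i$. Also $\eta_j/\eta_j^0\le1+dm'T\le1+d^2$. Thus

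$$
\sum_i\|A_ie_j\|^2\le6B\log_2(1+d^2)\le24\ell B.
$$

For the operator norm, let $\rho_i$ be the squared distance from $q$ to $U_i$ in $\|\cdot\|_{\eta^i}$. Orthogonality of $Z_i$ and $U_i$, together with monotonicity of the weights, gives

$$
\rho_{i+1}\le\rho_i-\|\Pi_{Z_i}^{\eta^i}q\|_{\eta^i}^2.
$$

By the definition of $Z_i$,

$$
\sum_i\|A_iq\|^2\le\sum_i\Big(B(\rho_i-\rho_{i+1})+\frac BK\|q\|_{\eta^0}^2\Big)\le2B\|q\|_{\eta^0}^2.
$$

Finally, (9) gives $\sum_{i,j}\eta_j^0\|A_ie_j\|^2\le BT$. After scaling, these blocks contribute at most $480\ell^2B$ to each constant in (c).

**Property (c) for the blocks $R_i$.** Each projection is a contraction in its own norm, and $\eta^0\le\eta^i\le\eta^i+\pi^i\le\eta^{i+1}$. It follows that $\|R_iq\|_{\eta^{i+1}}\le3\|q\|_{\eta^0}$.

Expand $R_ie_j=\Pi_{i+1}e_j-\Pi_ie_j-\Pi_i'e_j+\Pi_i'\Pi_ie_j$. By (8) and (a), each term has $\|\cdot\|_{\eta^{i+1}}$ norm at most $\sqrt2$, so $\|R_ie_j\|_{\eta^{i+1}}^2\le32$. Also $\operatorname{rank}R_i\le2KT$.

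After scaling, these blocks contribute at most $64K^2$, $18K^2$, and $36K^3$ to the three constants in (c). Each is at most $36K^3$, which proves (c). ∎

### A.4 Proof of Theorem 1

Choose

$$
h=\left\lceil\sqrt{\log T/\log\ell}\right\rceil,\qquad K=\lceil T^{1/h}\rceil,
$$

so that $K\ge2$ and $T\le K^h\le2^hT$. Starting from $(m_0,B_0)=(2\ell,2)$, the recurrences of Lemma 8 give

$$
m_h\le2K^2\ell\,18^h,\qquad B_h\le2K^3(480\ell^2)^h.
$$

Therefore $2m_hB_hK^h\le T\Lambda(T,d)$ for a suitable $C$.

If $m_hK^h>d$, append $A=I$ after the first input. This suffices, because $\|v\|_1^2\le d\|v\|^2$.

Otherwise Lemma 8 applies at every level, so $(K^h,m_h,B_h)$ is achievable. Start from $\eta^0=\mathbf 1/d$ and pad the input sequence with zeros. For $v\in V$, (2), (a), and (b) give

$$
\|v\|_1^2\le\|\eta\|_1\|v\|_\eta^2\le2m_hK^h\|Av\|^2.
$$

Dividing every row by $\sqrt{B_h}$ makes the column norms at most $1$ and proves the theorem. ∎

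## B Movement of Maximum Entropy Points

The following lemma is a form of Rademacher–Menshov chaining.

**Lemma 9.** *Let $m\ge2$, let $\mathcal C_1\supseteq\dots\supseteq\mathcal C_N$ be nonempty closed convex subsets of $\Delta_m$, and let $z^t$ maximize entropy on $\mathcal C_t$. Then*

$$
\sum_{j=1}^m\Big(\sum_{t=2}^N(z_j^t-z_j^{t-1})^2\Big)^{1/2}=O(\log^2m).
$$

*Proof.* Put $H=\log m$ and $g^t=\sqrt{z^t}$. Let $h_t=\mathrm{KL}(z^t\,\|\,\mathbf 1/m)$, which is nondecreasing and lies in $[0,H]$. Relative entropy dominates squared Hellinger distance. Together with the Pythagorean inequality for information projections [4], this gives

$$
\|g^t-g^s\|^2\le\mathrm{KL}(z^t\,\|\,z^s)\le h_t-h_s\qquad(s\le t). \tag{12}
$$

Let $g_j^*=\max_tg_j^t$. Since $|z_j^t-z_j^{t-1}|\le2g_j^*|g_j^t-g_j^{t-1}|$, Cauchy–Schwarz and (12) bound the desired sum by $2\sqrt H\,\|g^*\|$.

Set $L=\lceil\log_2m\rceil$. For $0\le i\le L$, partition $[0,H]$ into $2^i$ dyadic intervals. Let $t(i)$ be the first index whose $h$ value lies in the same level-$i$ interval as $h_t$. Then

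$$
g^t=g^1+\sum_{i=1}^L\big(g^{t(i)}-g^{t(i-1)}\big)+\big(g^t-g^{t(L)}\big).
$$

As $t$ varies, level $i$ produces at most $2^{i-1}$ distinct nonzero differences. Each has squared norm at most $H2^{1-i}$. The element-wise maximum of their magnitudes therefore has norm at most $\sqrt H$.

Every entry of the last term has magnitude at most $\sqrt{H2^{-L}}$, so its element-wise maximum also has norm at most $\sqrt H$. Hence $\|g^*\|\le1+(L+1)\sqrt H$, and the lemma follows. ∎

## C Lower Bounds for Randomized Methods

We prove the two parts of Theorem 6 using Section 2.3.

### C.1 Total Mask Size

Let $m=\lfloor1/(12\varepsilon)\rfloor\ge6$. Choose $J$ uniformly from $\{1,\dots,m\}$, and take $A=I_m-e_Je_J^\top$ and $b=0$. Then $e_J$ is a minimizer.

Given an output $\widehat w$, restricted to its first $m$ coordinates, fix an index of a largest entry in magnitude. If $J$ is any other index, then $\|A\widehat w\|^2\ge\|\widehat w\|^2/2$. By (4),

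$$
F(\widehat w)-F^*\ge\frac14\min_x\Big((x-1)^2+\frac{x^2}{2m}\Big)=\frac1{4(2m+1)}>\varepsilon.
$$

Until a query has $w_J\ne0$, the answers agree with those for $A=I_m$. Fix the method's random seed and run it against these latter answers. Let $\mathcal S$ contain the coordinates used by its queries for as long as their total number of nonzeros is at most $m/6$. If the run stops, add the selected index of its output. The set $\mathcal S$ is independent of $J$ and has at most $m/6+1$ elements.

If the true run succeeds with at most $m/6$ nonzeros in total, then $J\in\mathcal S$. This has probability at most $1/3$. With probability at least $1/3$, the method therefore uses more than $m/6$ nonzeros. For some $J$, its expected total is at least $m/18$. ∎

### C.2 Number of Calls

We use Gaussian conditioning, as in [2]. Let $G$ be an $(m+2)\times m$ standard Gaussian matrix, and consider minimizing $\|Gx-e_1\|^2$. Strengthen the oracle so that it reveals $G^\top e_1$ initially, and both $Gv$ and $G^\top Gv$ for each query $v$. By linearity, we may assume that the queries are orthonormal.

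After $t$ queries with span $V_t$, the method knows $G$ on $V_t$ and $G^\top$ on $U_t=\operatorname{span}(e_1,GV_t)$. By rotation invariance and induction, the block of $G$ from $V_t^\perp$ to $U_t^\perp$ is conditionally standard Gaussian.

We construct $\phi_t\in U_t$ with $\phi_t\perp GV_t$ and $\langle\phi_t,e_1\rangle=1$. Start with $\phi_0=e_1$, and write $g_t=G^\top\phi_t$. For the next query $v$, let $\beta u$ be the component of $Gv$ orthogonal to $U_t$, where $\|u\|=1$ and $\beta>0$. Conditionally on the past,

$$
\beta^2\sim\chi^2_{m+1-t},\qquad G^\top u=\beta v+\zeta,
$$

where $\zeta$ is standard Gaussian in $V_{t+1}^\perp$ and independent of $\beta$. With $a=\langle g_t,v\rangle$, set

$$
\phi_{t+1}=\phi_t-\frac a\beta u,\qquad\text{so that}\qquad g_{t+1}=g_t-av-\frac a\beta\zeta.
$$

This preserves the required properties. Since $\mathbb E\beta^{-2}=1/(m-t-1)$ and $\mathbb E\|\zeta\|^2=m-t-1$, we have $\mathbb E\|g_{t+1}\|^2=\mathbb E\|g_t\|^2=m$. For $T\le m/2$, it follows that

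$$
\mathbb E\|\phi_T\|^2\le1+\sum_{t<T}\frac m{m-t-1}\le1+2T.
$$

Every $x\in V_T$ satisfies $\|Gx-e_1\|\ge1/\|\phi_T\|$. On the other hand, the least squares solution $x^*$ satisfies

$$
\mathbb E\|Gx^*-e_1\|^2=\frac2{m+2},\qquad \mathbb E\|x^*\|^2=\frac m{m+2}.
$$

These identities follow from rotation invariance and the inverse Wishart mean $\mathbb E(G^\top G)^{-1}=I$.

Take $T=\lfloor m/10^4\rfloor$. By Markov's inequality, with probability at least $14/15$ we have both $\|\phi_T\|^2\le90T$ and $\|Gx^*-e_1\|^2\le60/m$. On this event, every $x\in V_T$ has excess squared residual at least $1/m$.

Now apply Section 2.3 with

$$
A=\frac{[\,G,\ -G\,]}{2\sqrt m},\qquad b=\frac{e_1}{2\sqrt{30}\,m},\qquad m=\lfloor(500\varepsilon)^{-1/3}\rfloor.
$$

For large $m$, with probability at least $0.9$, the columns of $A$ have norm at most $1$ and $\|x^*\|^2\le30$. Then $\|x^*/\sqrt{30m}\|_1\le1$, so $(A,b)$ has a minimizer in $\Delta_{2m}$ and defines a valid instance.

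Count the output as one more query. On the event of probability $14/15$ above, any output produced after fewer than $T$ calls has

$$
F(\widehat w)-F^*\ge\frac1{480m^3}>\varepsilon.
$$

The instance is valid and the method succeeds with probability at least $0.6$. Hence, with probability at least $1/2$, the instance is valid and the method makes at least $T$ calls. On some valid instance, its expected number of calls is at least $T/2=\Omega(\varepsilon^{-1/3})$. ∎

## References

[1] F. Bach. The "η-trick" or the effectiveness of reweighted least-squares. Blog post, 2019.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020.

[3] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. In *Foundations of Computer Science*, 2020.

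[4] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *The Annals of Probability*, 3(1):146–158, 1975.

[5] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

[6] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *International Conference on Machine Learning*, 2013.

[7] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[8] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

[9] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

[10] G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 26(2):1379–1409, 2016.

[11] D. LeJeune, H. Javadi, and R. G. Baraniuk. The flip side of the reweighted coin: Duality of adaptive dropout and regularization. In *Advances in Neural Information Processing Systems*, 2021.

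[12] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69:111–147, 1995.

[13] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63(2):207–212, 1978.

[14] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[15] C. Louizos, M. Welling, and D. P. Kingma. Learning sparse neural networks through $L_0$ regularization. In *International Conference on Learning Representations*, 2018.

[16] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *International Conference on Machine Learning*, 2017.

[17] D. Molchanov, A. Ashukha, and D. Vetrov. Variational dropout sparsifies deep neural networks. In *International Conference on Machine Learning*, 2017.

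[18] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[20] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

[21] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018, 2005.

[22] M. K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *International Conference on Machine Learning*, 2006.

[23] W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

[24] M. Zhu and S. Gupta. To prune, or not to prune: Exploring the efficacy of pruning for model compression. arXiv:1710.01878, 2017.
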